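\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}

\title{A short proof of the minimax rate\\ in the statistical Hausdorff moment problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{quotation}
\noindent\textit{Abstract}: A function of Sobolev smoothness $r$ on $[-1,1]$ is to be estimated from its moments, observed in Gaussian noise of level $\varepsilon$. We give a short proof of the minimax rate $[\log(1/\varepsilon)]^{-2r}$ stated by Pham Ngoc (2007). The lower bound compares the zero function with a multiple of the single polynomial $(1-x^2)^nP_{4n}(x)$, where $P_{4n}$ is a Legendre polynomial. It needs no packing argument, no Fano lemma and no estimate of binomial coefficients. It also avoids an incorrect independence claim in the original proof.

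\medskip
\noindent\textit{Key words and phrases:} Hausdorff moment problem, minimax rate, two-point method, Legendre polynomials.

\medskip
\noindent\textit{MSC Subject Classification:} 62G05, 62C20, 44A60.
\end{quotation}

\section{Introduction}

The Hausdorff moment problem asks for a function on a bounded interval whose integrals against $1,x,x^2,\dots$ are given. These integrals determine the function, but very unstably. For deterministic errors, Talenti (1987) obtained stability estimates by expanding the function in Legendre polynomials. Gerth, Hofmann, Hofmann and Kindermann (2021) proved logarithmic stability under a Sobolev bound and showed that H\"older stability is impossible. For random errors, Goldenshluger and Spokoiny (2004) gave a logarithmic upper bound for recovering a planar convex set from its moments.

We are concerned with the result of Pham Ngoc (2007). When all the moments are observed in Gaussian white noise, a truncated Legendre series has risk of order $[\log(1/\varepsilon)]^{-2r}$ on a Sobolev class, and no estimator does better. The lower bound is the harder half. Its original proof passes to a heteroscedastic sequence model, selects exponentially many hypotheses by the Varshamov--Gilbert bound, estimates their Kullback--Leibler divergences through an inequality for binomial coefficients, and applies Fano's lemma. The first step treats correlated variables as independent, and we show in the appendix that the resulting bound on the divergences fails in the moment model. (All our comments refer to the arXiv text.) We know of no other proof of this lower bound.

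Our proof stays in the moment model and uses two hypotheses. What it needs is a polynomial of degree $O(n)$ whose whole moment sequence is exponentially small compared with its norm. We take
\[
g(x)=(1-x^2)^nP_{4n}(x).
\]
The second factor makes the first $2n$ moments vanish. The first factor makes the remaining ones $O(4^{-n})$ in $\ell^2$, because $x^2(1-x^2)\le 1/4$. Jensen's inequality shows that the norm of $g$ is still at least $3^{-n}$.

Several ingredients are known. Two hypotheses whose difference has many vanishing moments are a standard device for mixing densities; see Roueff and Ryd\'en (2005) and Rebafka and Roueff (2015). The closest construction we know is that of Lee and Kennedy (2026) for binomial mixtures. They multiply blocks of Legendre polynomials by a fixed power of the same quadratic factor, in order to control derivatives at the endpoints while keeping vanishing moments. Here the power is proportional to the degree, which lets us control infinitely many moments at once. Our final step is the Cauchy--Schwarz form of the two-point method, as in Brown and Low (1996). For the upper bound we keep the estimator and the bias--variance decomposition of Pham Ngoc (2007). We bound the variance directly from the three-term recurrence, which is shorter and allows a wider range of truncation levels.

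Section 2 gives the model, the estimator and the two theorems. Section 3 proves them, and Section 4 concludes. The appendix justifies our comments on the original statement and proof, and is not used in Section 3.

\section{Statement of the problem}

\subsection{The model}

Let $f\in L^2[-1,1]$, and write $\|\cdot\|$ for the norm of this space. We observe
\begin{equation}\label{model}
y_k=\mu_k(f)+\varepsilon\xi_k,\qquad \mu_k(f)=\int_{-1}^1x^kf(x)\,dx,\qquad k=0,1,\dots,
\end{equation}
where the $\xi_k$ are independent $N(0,1)$ variables. The law of the data and its expectation are denoted by $\p_f$ and $\E_f$.

Let $L_k$ be the Legendre polynomial of degree $k$ with $L_k(1)=1$. The polynomials
\[
P_k(x)=\sqrt{k+\tfrac12}\,L_k(x)=\sum_{j=0}^k\beta_{k,j}x^j
\]
form an orthonormal basis of $L^2[-1,1]$. Put $\theta_k(f)=\int_{-1}^1fP_k$. For $r>0$ and $Q>0$, the Sobolev ball of radius $Q$ is
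\[
W_2^r(Q)=\Big\{f\in L^2[-1,1]:\ \sum_k k^{2r}\theta_k(f)^2\le Q^2\Big\}.
\]

We use two textbook formulas. The first is the three-term recurrence (Abramowitz and Stegun (1970, Chapter 22)): $L_0=1$, $L_1=x$ and
\begin{equation}\label{rec}
L_{k+1}=\frac{2k+1}{k+1}\,xL_k-\frac{k}{k+1}\,L_{k-1},\qquad k\ge1.
\end{equation}
After normalization it reads $xP_k=a_{k+1}P_{k+1}+a_kP_{k-1}$, with $a_k^2=k^2/(4k^2-1)\le1/3$. Hence
\begin{equation}\label{second}
\|xP_k\|^2=a_{k+1}^2+a_k^2\le\tfrac23,\qquad k\ge1.
\end{equation}

The second is the likelihood ratio of a Gaussian shift, or Cameron--Martin formula (Bogachev (1998, Section 2.4)). If $S=\varepsilon^{-2}\sum_k\mu_k(h)^2$ is finite, then $G=\varepsilon^{-2}\sum_k\mu_k(h)y_k$ has law $N(0,S)$ under $\p_0$, and $\p_h$ has the density
\begin{equation}\label{lr}
Z=\frac{d\p_h}{d\p_0}=e^{G-S/2},\qquad\text{so that}\quad \E_0Z^2=e^{S}.
\end{equation}

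\subsection{The estimation procedure}

Since $\theta_k(f)=\sum_j\beta_{k,j}\mu_j(f)$, substituting the observations for the moments gives the estimator of Pham Ngoc (2007),
\[
\hat f_N=\sum_{k=0}^N\Big(\sum_{j=0}^k\beta_{k,j}y_j\Big)P_k .
\]
Throughout, $\rho=1+\sqrt2$. We first state the upper bound.

\begin{theorem}\label{upper}
Let $r,Q>0$ and $0<\alpha<1/\log\rho$. For $0<\varepsilon<1$ and $N=\lfloor\alpha\log(1/\varepsilon)\rfloor$,
\[
\sup_{f\in W_2^r(Q)}\E_f\|\hat f_N-f\|^2\le C\,[\log(1/\varepsilon)]^{-2r},
\]
where $C$ depends only on $r$, $Q$ and $\alpha$.
\end{theorem}

The matching lower bound is explicit.

\begin{theorem}\label{lower}
Let $r,Q>0$ and $0<\varepsilon\le Q/e$. Then
\[
\inf_{\hat f}\sup_{f\in W_2^r(Q)}\E_f\|\hat f-f\|^2\ge\frac{Q^2}{36}\,[30\log(Q/\varepsilon)]^{-2r},
\]
where $\hat f$ ranges over all estimators based on the whole sequence \eqref{model}.
\end{theorem}

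Thus the minimax risk on every ball is of order $[\log(1/\varepsilon)]^{-2r}$ as $\varepsilon\to0$. Taking $Q=1$ gives Theorem 2 of Pham Ngoc (2007) with $c=30^{-2r}/36$.

The original statements display neither a radius $Q$ nor an upper limit on $\alpha$. Both are implicit in the original proof of the upper bound, and both are necessary. Without a radius, the multiples of $P_{N+1}$ make the maximal risk of $\hat f_N$ infinite. The original variance estimate covers $\alpha<1/\log4\approx0.72$. Our limit $1/\log\rho\approx1.13$ is the best possible (Section 5.1).

\section{Proofs}

\subsection{Proof of Theorem \ref{upper}}

Let $s_k$ be the sum of the absolute values of the coefficients of $L_k$. We have $s_0=s_1=1$, and $s_{k+1}\le2s_k+s_{k-1}$ by \eqref{rec}. Since $\rho^2=2\rho+1$, it follows that $s_k\le\rho^k$, and so $\sum_j\beta_{k,j}^2\le(k+\frac12)\rho^{2k}$. For $f\in W_2^r(Q)$, Parseval's identity gives
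\begin{equation}\label{mise}
\begin{split}
\E_f\|\hat f_N-f\|^2&=\varepsilon^2\sum_{k=0}^N\sum_{j=0}^k\beta_{k,j}^2+\sum_{k>N}\theta_k(f)^2\\
&\le\varepsilon^2(N+1)^2\rho^{2N}+Q^2(N+1)^{-2r}.
\end{split}
\end{equation}
With $t=\log(1/\varepsilon)$ we have $N\le\alpha t<N+1$, so the risk is at most
\[
(1+\alpha t)^2e^{-2(1-\alpha\log\rho)t}+Q^2(\alpha t)^{-2r}.
\]
Because $\alpha\log\rho<1$, this is at most $Ct^{-2r}$ for all $t>0$. \qed

\subsection{Proof of Theorem \ref{lower}}

\begin{lem}\label{key}
For $n\ge1$, the polynomial $g=(1-x^2)^nP_{4n}$ satisfies
\[
\sum_{k\ge0}\mu_k(g)^2\le4\cdot16^{-n}\qquad\text{and}\qquad\|g\|^2\ge9^{-n}.
\]
\end{lem}

\begin{proof}
The moment $\mu_k(g)$ is the inner product of $x^k(1-x^2)^n$ with the unit vector $P_{4n}$. For $k<2n$ the first polynomial has degree less than $4n$, so $\mu_k(g)=0$. For $k\ge2n$ we apply the Cauchy--Schwarz inequality and sum a geometric series:
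\[
\sum_k\mu_k(g)^2\le\sum_{k\ge2n}\int_{-1}^1x^{2k}(1-x^2)^{2n}dx
=\int_{-1}^1x^2\big[x^2(1-x^2)\big]^{2n-1}dx\le\frac23\cdot4^{1-2n}.
\]
Next, $P_{4n}^2$ is a probability density on $[-1,1]$. Jensen's inequality and \eqref{second} give
\[
\|g\|^2=\int_{-1}^1(1-x^2)^{2n}P_{4n}^2\,dx\ge\Big(\int_{-1}^1(1-x^2)P_{4n}^2\,dx\Big)^{2n}\ge3^{-2n}.\qedhere
\]
\end{proof}

Let $t=\log(Q/\varepsilon)\ge1$ and $n=\lceil4t\rceil\le5t$. Since $(3/4)^4<1/e$, we have $(3/4)^n\le\varepsilon/Q$. Put
\[
h=\frac Q2\,(6n)^{-r}\,\frac{g}{\|g\|}.
\]
This polynomial has degree $6n$, so $\sum_kk^{2r}\theta_k(h)^2\le(6n)^{2r}\|h\|^2\le Q^2$. Thus both $0$ and $h$ lie in $W_2^r(Q)$. By Lemma \ref{key},
\[
\sum_k\mu_k(h)^2\le Q^2(9/16)^n\le\varepsilon^2,
\]
and therefore $\E_0Z^2\le e$ in \eqref{lr}.

Let $\hat f$ be any estimator, and let $R^2$ be its maximal risk over $W_2^r(Q)$. The triangle inequality and the Cauchy--Schwarz inequality give
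\[
\|h\|\le\E_h\|\hat f-h\|+\E_h\|\hat f\|
=\E_h\|\hat f-h\|+\E_0\big[Z\|\hat f\|\big]\le R+\sqrt e\,R\le3R.
\]
Hence $R\ge\frac Q6(6n)^{-r}\ge\frac Q6(30t)^{-r}$, which is the assertion. \qed

\section{Conclusion}

The logarithmic rate is already forced by two functions. A polynomial of degree $6n$ and norm one can have a moment sequence of $\ell^2$ norm at most $2(3/4)^n$. It is therefore hidden by the noise once $n$ is a large enough multiple of $\log(1/\varepsilon)$. Smoothness enters only through the factor $(6n)^{-r}$ that places this polynomial in the Sobolev ball, which is why one construction serves for every $r>0$.

\section{Appendix}

\subsection{The range of $\alpha$}

Write $L_k(i)=i^kv_k$, where $i^2=-1$. By \eqref{rec}, $v_0=v_1=1$ and $(k+1)v_{k+1}=(2k+1)v_k+kv_{k-1}$. The positive numbers $u_k=(k+1)v_k$ satisfy
\[
u_{k+1}=\frac{k+2}{k+1}\Big(\frac{2k+1}{k+1}u_k+u_{k-1}\Big)\ge2u_k+u_{k-1},
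\]
so $u_k\ge\rho^{k-1}$ by induction. The Cauchy--Schwarz inequality yields
\[
\sum_{j=0}^N\beta_{N,j}^2\ge\frac{|P_N(i)|^2}{N+1}\ge\frac{\rho^{2N-2}}{2(N+1)^2}.
\]
With $t=\log(1/\varepsilon)$ and $N=\lfloor\alpha t\rfloor$, the equality in \eqref{mise} now gives, for every $f$,
\[
\E_f\|\hat f_N-f\|^2\ge\frac{e^{2(\alpha\log\rho-1)t}}{2\rho^4(1+\alpha t)^2}.
\]
If $\alpha>1/\log\rho$, this tends to infinity with $t$. If $\alpha=1/\log\rho$, it is of order $t^{-2}$, which rules out the rate $t^{-2r}$ for $r>1$. So the conclusion of Theorem \ref{upper} holds for all $r>0$ exactly when $\alpha<1/\log\rho$.

\subsection{The change of model in the original proof}

Lemma 3 of Pham Ngoc (2007) treats the variables $\sum_j\beta_{k,j}\xi_j$, $k\ge0$, as independent. They are not: for $k=0$ and $k=2$ their covariance is $\beta_{0,0}\beta_{2,0}=-\sqrt5/4$.

To see the effect, let $l\ge1$. All the moments of $L_l$ are nonnegative. Those of order $k<l$ vanish, and for $k\ge l$ Rodrigues' formula and integration by parts give
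\[
\mu_k(L_l)=2^{-l}\binom kl\int_{-1}^1x^{k-l}(1-x^2)^l\,dx\ge0.
\]
Moreover $|L_l'|\le l(l+1)/2\le l^2$ on $[-1,1]$ (Abramowitz and Stegun (1970, Chapter 22)). Choosing $k\in\{2l^2,2l^2+1\}$ with the parity of $l$, we obtain
\[
\mu_k(P_l)\ge\mu_k(L_l)\ge2\int_0^1x^k\big(1-l^2(1-x)\big)dx=\frac2{k+1}\Big(1-\frac{l^2}{k+2}\Big)\ge\frac1{4l^2}.
\]
The original hypotheses are combinations of $P_m,\dots,P_{2m-1}$, with $m\asymp\log(1/\varepsilon)$, whose nonzero coefficients are at least $c_0m^{-r-1/2}$ for a fixed $c_0>0$. Each nonzero hypothesis $f$ therefore has a moment of size at least $c_0m^{-r-5/2}/16$. The Kullback--Leibler divergence of $\p_f$ from $\p_0$ equals $\sum_k\mu_k(f)^2/(2\varepsilon^2)$, so it is at least a constant times $\varepsilon^{-2}m^{-2r-5}$. The application of Fano's lemma requires it to be $O(m)$. These large moments come from the endpoints of the interval, and the factor $(1-x^2)^n$ in Lemma \ref{key} suppresses them.

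\section*{References}
\begin{description}
\item Abramowitz, M. and Stegun, I. A. (1970). \textit{Handbook of Mathematical Functions}. Dover, New York.

\item Bogachev, V. I. (1998). \textit{Gaussian Measures}. American Mathematical Society, Providence.

\item Brown, L. D. and Low, M. G. (1996). A constrained risk inequality with applications to nonparametric functional estimation. \textit{Ann. Statist.}, \textbf{24}, 2524--2535.

\item Gerth, D., Hofmann, B., Hofmann, C. and Kindermann, S. (2021). The Hausdorff moment problem in the light of ill-posedness of type I. arXiv:2104.06029.

\item Goldenshluger, A. and Spokoiny, V. (2004). On the shape-from-moments problem and recovering edges from noisy Radon data. \textit{Probab. Theory Relat. Fields}, \textbf{128}, 123--140.

\item Lee, J. and Kennedy, E. H. (2026). Minimax rates for learning smooth populations of parameters. arXiv:2610.04135.

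\item Pham Ngoc, T. M. (2007). Statistical minimax approach of the Hausdorff moment problem. arXiv:0705.1235.

\item Rebafka, T. and Roueff, F. (2015). Nonparametric estimation of the mixing density using polynomials. \textit{Math. Methods Statist.}, \textbf{24}. arXiv:1002.4516.

\item Roueff, F. and Ryd\'en, T. (2005). Nonparametric estimation of mixing densities for discrete distributions. \textit{Ann. Statist.}, \textbf{33}. arXiv:math/0602217.

\item Talenti, G. (1987). Recovering a function from a finite number of moments. \textit{Inverse Problems}, \textbf{3}, 501--517.
\end{description}

\end{document}
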